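# Hypergraph s-t Cuts with a Single Chain Gadget

Claude

*Autonomous unpublished manuscript*

## Summary

Hypergraph cut problems are often solved by replacing each hyperedge with a small directed graph, called a gadget. Veldt, Benson, and Kleinberg proved that, for cardinality-based splitting functions, an exact replacement exists if and only if the functions are submodular. Existing proofs decompose each function into a nonnegative sum of elementary functions. Here we give a proof that needs no decomposition. A concave sequence is a minimum of lines, and we build one gadget whose relevant cuts are exactly those lines. As an application, we determine the least number of auxiliary nodes in any gadget for a given submodular cardinality-based splitting function.

## Introduction

Lawler [6] reduced the hypergraph s-t cut problem to a directed graph cut problem when all ways of splitting a hyperedge cost the same. Veldt, Benson, and Kleinberg [9, 11] let the cost depend on how many nodes lie on each side. Their main theorem [9, Theorem 1] says that submodularity is exactly the condition under which a gadget reduction still exists. Necessity is a short, standard argument, so the work lies in constructing the gadget.

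The existing proofs first analyze an elementary gadget. They then find coefficients expressing the given function as a sum of elementary ones, and check that these coefficients are nonnegative. In [11], and in the extension by Zhu and Segarra [12], the coefficients come from inverting a matrix. The shortest versions we know replace the inversion with a second-difference identity of Stobbe and Krause [8], or with a correspondence between sums of gadgets and piecewise linear curves [1, 10]. Sums of this kind also appear in the work of Kohli, Ladický, and Torr [5].

Our proof removes the decomposition step. The value of a gadget is defined as a minimum, so we write the splitting function as a minimum too and match the two term by term. There are no coefficients to solve for and no breakpoints to locate, and we never determine which cut of the gadget is cheapest. The edge weights are nonnegative because they are gaps in sorted lists.

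The ingredients come from computer vision. Kohli and Kumar [4] represented potentials as lower envelopes of linear functions, and Ishikawa [3] used a chain of heavy edges to encode an ordered choice. The closest construction is Gould's [2], which selects a line of an envelope using ordered auxiliary variables and differences of consecutive lines. It pays for the intercepts with edges to the terminals, which a hyperedge gadget does not have. Our adjustment is to write each line as a price per node on the source side plus a price per node on the sink side, so that there is no intercept to pay.

Apart from its chain edges, the resulting graph is a union of the one-node gadgets of [10, 11]. The gain is therefore in the verification, which the chain edges make immediate. For necessity we include the standard argument unchanged.

## The Cardinality-Based Hypergraph s-t Cut Problem

Let $\mathcal H=(V,E)$ be a hypergraph with terminals $s,t\in V$, whose hyperedges have at least two nodes. Each hyperedge $e$ has a *splitting function* $\mathbf w_e:2^e\to\mathbb R_{\ge0}$ with $\mathbf w_e(\emptyset)=\mathbf w_e(e)=0$. The problem is to minimize
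$$\sum_{e\in E}\mathbf w_e(S\cap e)\qquad\text{over } S\subseteq V \text{ with } s\in S,\ t\notin S. \tag{1}$$
The definition in [9] also requires $\mathbf w_e(A)=\mathbf w_e(e\setminus A)$. Our results hold with or without this symmetry.

The function $\mathbf w_e$ is *submodular* if
$$\mathbf w_e(A)+\mathbf w_e(B)\ge \mathbf w_e(A\cap B)+\mathbf w_e(A\cup B)\qquad\text{for all }A,B\subseteq e.$$
It is *cardinality-based* if $\mathbf w_e(A)=w_{|A|}$ for some penalties $w_0,\dots,w_r$, where $r=|e|$. In particular, $w_0=w_r=0$.

We use the notion of reduction from [11]. A *gadget* for $e$ is a directed graph with nonnegative edge weights on $e\cup U$, where $U$ is a finite set of *auxiliary nodes*. Write $\mathbf{cut}(X)$ for the total weight of the edges leaving $X$. The gadget *models* $\mathbf w_e$ if
$$\mathbf w_e(A)=\min_{T\subseteq U}\mathbf{cut}(A\cup T)\qquad\text{for all }A\subseteq e. \tag{2}$$
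A set $A\cup T$ attaining this minimum is *optimal for $A$*.

Problem (1) is *graph reducible* if each of its splitting functions is modeled by a gadget. In that case we overlay the gadgets, keeping their auxiliary sets disjoint. The minimizations in (2) are then independent, so a minimum s-t cut of the resulting graph restricts to a solution of (1).

## Graph Reductions from Lower Envelopes

We first show that any minimum of lines can be read off from one chain of auxiliary nodes.

**Lemma 1.** *Suppose a cardinality-based splitting function has penalties $w_k=\min_j L_j(k)$ for $k=0,\dots,r$, where $L_0,\dots,L_m$ are affine functions. Then it is modeled by a gadget with at most $m$ auxiliary nodes.*

*Proof.* Write each line as $L_j(k)=\alpha_jk+\beta_j(r-k)$. If both coefficients of one line are at least those of another, discarding it leaves the minimum unchanged. After discarding such lines one at a time and sorting the rest, we may assume
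$$\alpha_0>\dots>\alpha_m=0,\qquad 0=\beta_0<\dots<\beta_m.$$
The two zeros come from $r\alpha_m=w_r=0$ and $r\beta_0=w_0=0$.

Take auxiliary nodes $u_1,\dots,u_m$, with chain edges $u_{j+1}\to u_j$ of weight $\max_k w_k$ for $1\le j<m$. For each $v\in e$ and $1\le j\le m$, add
$$v\to u_j\ \text{ of weight }\ \alpha_{j-1}-\alpha_j,\qquad u_j\to v\ \text{ of weight }\ \beta_j-\beta_{j-1}.$$

Fix $A\subseteq e$. Any $T$ that cuts a chain edge costs at least $w_{|A|}$. The other choices are the prefixes $T=\{u_1,\dots,u_j\}$ with $0\le j\le m$. For such a prefix, each $v\in A$ pays for its edges to $u_{j+1},\dots,u_m$, which total $\alpha_j$. Each $v\in e\setminus A$ pays for its edges from $u_1,\dots,u_j$, which total $\beta_j$. This cut costs $L_j(|A|)$, so the minimum in (2) is $w_{|A|}$. ∎

The characterization of Veldt, Benson, and Kleinberg follows.

**Theorem 1.** *A cardinality-based hypergraph s-t cut problem is graph reducible if and only if each of its splitting functions is submodular.*

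*Proof.* Suppose $\mathbf w_e$ is submodular. For $0<k<r$, two $k$-subsets of $e$ sharing $k-1$ nodes give $2w_k\ge w_{k-1}+w_{k+1}$. The polygonal curve through the points $(k,w_k)$ is therefore concave, so it is the minimum of the $r$ lines extending its segments. Lemma 1 gives a gadget.

Conversely, suppose a gadget models $\mathbf w_e$, and let $X$ and $Y$ be optimal for $A$ and $B$. An edge leaving $X\cap Y$ or $X\cup Y$ leaves $X$ or $Y$, and an edge leaving both of the former sets leaves both of the latter. Hence
$$\begin{aligned}\mathbf w_e(A)+\mathbf w_e(B)&=\mathbf{cut}(X)+\mathbf{cut}(Y)\\&\ge\mathbf{cut}(X\cap Y)+\mathbf{cut}(X\cup Y)\\&\ge\mathbf w_e(A\cap B)+\mathbf w_e(A\cup B).\end{aligned}\tag{3}$$
Thus $\mathbf w_e$ is submodular. ∎

The gadget has at most $r-1$ auxiliary nodes and $O(r^2)$ edges, matching the order of the original construction. For rational penalties it is computable in polynomial time.

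For example, let $r=4$, $w_1=w_3=1$, and $1\le w_2\le2$. Then $w_k=\min\{k,\,w_2,\,4-k\}$, and the three prefixes of a two-node chain give the three lines:

| Prefix $T$ | Price per node of $A$ | Price per node of $e\setminus A$ | Cut when $A$ has $k$ nodes |
|---|---|---|---|
| $\emptyset$ | $1$ | $0$ | $k$ |
| $\{u_1\}$ | $w_2/4$ | $w_2/4$ | $w_2$ |
| $\{u_1,u_2\}$ | $0$ | $1$ | $4-k$ |

## Applications to Gadget Size

This section is not needed for Theorem 1. The reductions in [1, 10] are optimal among combinations of particular elementary gadgets, and [1] asks whether other gadgets could be smaller. We answer this question for the number of auxiliary nodes, though not for the number of edges: a chain together with a clique is always optimal. To our knowledge, this exact count is new.

For penalties $w_0,\dots,w_r$, define
$$c_k=2w_k-w_{k-1}-w_{k+1}\quad(0<k<r),\qquad c=\min_k c_k,\qquad K=\{k:c_k>c\}.$$
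Let $\tau$ be the least number of pairs $\{i,i+1\}$, with $0\le i<r$, whose union contains $K$. Equivalently, each maximal run of $\ell$ consecutive integers in $K$ contributes $\lceil \ell/2\rceil$ to $\tau$.

**Theorem 2.** *Among all gadgets modeling a given submodular cardinality-based splitting function, the least number of auxiliary nodes is $\tau$.*

*Proof.* For the upper bound, note that $c\ge0$. Place an edge of weight $c/2$ on every ordered pair of distinct nodes of $e$. This clique contributes $ck(r-k)/2$ when $|A|=k$, so it remains to model
$$w'_k=w_k-ck(r-k)/2.$$
This sequence vanishes at both ends and satisfies $2w'_k-w'_{k-1}-w'_{k+1}=c_k-c$. It is therefore concave and nonnegative, and its slope changes only at points of $K$.

Choose $\tau$ pairs covering $K$, and split $\{0,\dots,r\}$ between the two members of each pair. This gives $\tau+1$ intervals, none with a point of $K$ in its interior. On each interval, $w'$ agrees with the line extending some segment of its curve. By concavity, $w'$ is the minimum of these $\tau+1$ lines, and Lemma 1 applies.

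For the lower bound, take any gadget modeling $\mathbf w_e$. List the nodes of $e$ as $v_1,\dots,v_r$, and put $A_k=\{v_1,\dots,v_k\}$. We use the known fact that optimal sets can be chosen to be nested (see [7]). Indeed, if $A\subseteq B$, the two ends of (3) are equal, so $X\cup Y$ is optimal for $B$. Taking successive unions gives optimal sets $A_k\cup T_k$ with
$$T_0\subseteq T_1\subseteq\dots\subseteq T_r\subseteq U.$$
At most $|U|$ indices $i$ have $T_i\ne T_{i+1}$. It suffices to show that their pairs $\{i,i+1\}$ cover $K$.

Suppose that $0<k<r$ and $k$ is not covered, so $T_{k-1}=T_{k+1}$. Put $x=v_k$, $y=v_{k+1}$, and $Z=A_{k-1}\cup T_{k-1}$. Let $\omega$ be the total weight of the edges between $x$ and $y$, in both directions. Then
$$\omega=\mathbf{cut}(Z\cup\{x\})+\mathbf{cut}(Z\cup\{y\})-\mathbf{cut}(Z)-\mathbf{cut}(Z\cup\{x,y\})\ge c_k.$$
The equality holds because every other edge cancels. The inequality holds because the first two cuts are each at least $w_k$, while the last two equal $w_{k-1}$ and $w_{k+1}$.

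Now delete the edges between $x$ and $y$. Their contribution to $\mathbf{cut}(A\cup T)$ is a function $h(A)$ of $A$ alone, so the remaining gadget models $\mathbf w_e-h$. This function is submodular by (3), which holds for any gadget. For $0<j<r$, choose $D\subseteq e\setminus\{x,y\}$ of size $j-1$. Submodularity for $D\cup\{x\}$ and $D\cup\{y\}$ gives $c_j-\omega\ge0$. Hence $c_k\le\omega\le c$, and $k\notin K$. ∎

For the all-or-nothing function with $r\ge4$, we have $K=\{1,r-1\}$, so Lawler's two auxiliary nodes are necessary. In general $\tau\le\lfloor r/2\rfloor$, which recovers an upper bound from [10]. When $4$ divides $r$, the symmetric penalties $w_k=k(r-k)-\min\{k,r-k\}$ attain this bound, since $c_{r/2}=0$ and every other $c_k$ equals $2$.

## References

[1] A. R. Benson, J. Kleinberg, and N. Veldt. Augmented sparsifiers for generalized hypergraph cuts with applications to decomposable submodular function minimization. arXiv:2007.08075, 2020.

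[2] S. Gould. Max-margin learning for lower linear envelope potentials in binary Markov random fields. In *ICML*, 2011.

[3] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336, 2003.

[4] P. Kohli and M. P. Kumar. Energy minimization for linear envelope MRFs. In *CVPR*, 2010.

[5] P. Kohli, L. Ladický, and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *International Journal of Computer Vision*, 82(3):302–324, 2009.

[6] E. L. Lawler. Cutsets and partitions of hypergraphs. *Networks*, 3(3):275–285, 1973.

[7] S. Ramalingam, C. Russell, L. Ladický, and P. H. S. Torr. Efficient minimization of higher order submodular functions using monotonic Boolean functions. arXiv:1109.2304, 2011.

[8] P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. In *NeurIPS*, 2010. arXiv:1010.5511.

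[9] N. Veldt, A. R. Benson, and J. Kleinberg. Hypergraph s-t cuts with general splitting functions. *SIAM Workshop on Network Science*, 2020.

[10] N. Veldt, A. R. Benson, and J. Kleinberg. Approximate decomposable submodular function minimization for cardinality-based components. In *NeurIPS*, 2021. arXiv:2110.14859.

[11] N. Veldt, A. R. Benson, and J. Kleinberg. Hypergraph cuts with general splitting functions. *SIAM Review*, 64(3), 2022. arXiv:2001.02817.

[12] Y. Zhu and S. Segarra. Hypergraph cuts with edge-dependent vertex weights. arXiv:2201.06084, 2022.
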